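# On the Last Iterate of the Aggregating Algorithm and Robustness via Tempering by One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk's aggregating algorithm is robust to misspecification once its predictions are averaged over time. We ask when its final prediction, the tempered posterior predictive distribution, is robust by itself. For the logarithmic loss, the answer is exactly when the learning rate is at most $1/3$. At any larger rate, including that of Bayes' rule, the excess risk can be of order $\sqrt{\gamma/n}$ for a model of two coins and data within total variation distance $\gamma$ of it. At rate $1/3$ or below, the last iterate has the online-to-batch guarantee for every model with bounded log-likelihood ratios and every distribution, up to a factor depending only on that bound. The same holds for any exp-concave loss at one third of its exp-concavity constant. For logistic regression we obtain constants polynomial in the radius and dimension. We also show that the aggregation heuristic of Marsden, Duchi and Valiant is not robust, however many subsamples it uses.

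## 1 Introduction

A forecaster who distrusts a parametric model can protect itself by predicting with a mixture of the model's members. Marsden, Duchi and Valiant [12] quantify this protection. When the data lie within total variation distance $\gamma$ of the model, a learner confined to the model may suffer excess risk of order $\sqrt{\gamma/n}$, whereas the aggregating algorithm [16, 4] yields order $d\log n/n$.

Two different predictors appear in their argument. The risk bound comes from an online-to-batch conversion, so it concerns the *average* of the algorithm's predictions. Their Bernstein–von Mises theorem concerns the *last* prediction, and their heuristic likewise weights by the full-sample loss. The last prediction is also the one a Bayesian reports. We therefore ask: for which learning rates is the last prediction robust?

To state the question formally, let $Z_i=(X_i,Y_i)$ be i.i.d. from an arbitrary distribution $P$. Given a family $\{p_\theta\}_{\theta\in\Theta}$ and a loss $L$, write $\ell_\theta(z)=L(p_\theta(\cdot\mid x),y)$. For a prior $\pi$ and a learning rate $\eta>0$, the last iterate is
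$$
\hat p_{n,\eta}=\int p_\theta\,d\mu_n(\theta),\qquad d\mu_n(\theta)\propto\exp\Big(-\eta\sum_{i=1}^n\ell_\theta(Z_i)\Big)d\pi(\theta).
$$
We study the expected excess risk
$$
\mathcal E(\hat p)=\mathbb E\,L(\hat p(\cdot\mid X_{n+1}),Y_{n+1})-\inf_{\theta\in\Theta}\mathbb E\,\ell_\theta(Z).
$$
Throughout, risks are assumed finite and infima measurable. The loss is *$\beta$-exp-concave* if $p\mapsto e^{-\beta L(p,y)}$ is concave for each $y$. The logarithmic loss has $\beta=1$. The family has *range at most $b$* if $|\ell_\theta(z)-\ell_{\theta'}(z)|\le b$ for all $\theta,\theta',z$.

We measure complexity by
$$
\mathsf C_n=\max_{m\le n+2}\ \sup_{z_1,\dots,z_m}\Big\{-\log\int e^{-\eta\sum_{i\le m}\ell_\theta(z_i)}d\pi(\theta)-\eta\inf_\theta\sum_{i\le m}\ell_\theta(z_i)\Big\}.
$$
For $\eta\le\beta$, the usual regret bound is $\mathsf C_n/\eta$, so the averaged predictor has excess risk at most $\mathsf C_n/(\eta n)$. The uniform prior on $M$ models has $\mathsf C_n\le\log M$. For the uniform prior on a compact convex set of dimension at most $d$, shrinking the set toward the empirical minimizer gives
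$$
\mathsf C_n\le d+d\log\big(1+\eta(n+2)\,\mathrm{Lip}\cdot\mathrm{diam}(\Theta)/d\big),\tag{1}
$$
where $\mathrm{Lip}$ is a Lipschitz constant for $\theta\mapsto\ell_\theta(z)$.

**Definition 1.** A rate $\eta$ is *safe* for $L$ if, for every $b<\infty$, there is $c(\eta,b)<\infty$ such that
$$
\mathcal E(\hat p_{n,\eta})\le c(\eta,b)\,\frac{\mathsf C_n}{\eta n}
$$
for all $n\ge1$, all $P$, all priors, and all families of range at most $b$.

Our main result is that **the safe rates for the logarithmic loss are exactly $0<\eta\le1/3$.** Section 2 proves necessity. Section 3 proves sufficiency, at rate $\beta/3$ for every $\beta$-exp-concave loss, and then treats logistic regression with a large radius.

### 1.1 Related Work

Averaged exponential weights are a classical route to fast rates [2, 9]. For the last iterate, the closest results are the following.

- Catoni [2, Ch. 4] bounds its logarithmic risk by an exchangeability argument. The admissible rate tends to zero as the range grows.
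- Lecué and Mendelson [10] show, for the squared loss, that it is suboptimal when the temperature $1/\eta$ is below a small constant.
- Høgsgaard, Rebeschini and Wegel [8] prove optimality in expectation once the temperature exceeds a constant determined by the loss.

We start from the exchangeability argument, which compares the predictive loss with the in-sample loss of the updated posterior. At any fixed rate, this comparison fails pointwise once the range is large. We show that the failures nearly cancel in expectation. This gives a safe rate independent of the range, which our lower bound matches exactly.

Work on generalized and safe Bayes [17, 5, 6] chooses $\eta$ so that the posterior concentrates, and the right choice depends on $P$. Our guarantee requires no fast concentration. For logistic regression, proper lower bounds appear in [7, 12]. Other improper predictors [3, 4, 14, 15] have better dependence on the radius or dimension than our Theorem 3, whose purpose is to locate the threshold for the last iterate.

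We borrow PAC-Bayesian change of measure with several posterior draws [13] and symmetrization with an offset [11]. The approximate invariance we use is reminiscent of stochastic stability in spin glasses [1].

## 2 Last-Iterate Instability

In this section $L$ is the logarithmic loss and priors are uniform.

### 2.1 A lower bound for two coins

**Theorem 1.** *For every $\eta>1/3$ there are $b,c,C>0$ with the following property. For all $\gamma\in(0,1]$ and $n\ge C/\gamma$, there are a family of two Bernoulli distributions, of range at most $b$, and a distribution $P$ within total variation distance $\gamma$ of one of them, such that*
$$
\mathcal E(\hat p_{n,\eta})\ge c\sqrt{\gamma/n}.
$$

Here $\mathsf C_n\le\log2$, so no such $\eta$ is safe. The proof is in Appendix A, and the following informal calculation explains the constant.

Suppose that heads are rare, that each head favors the worse coin by a large amount $b$, and that the two coins tie when the frequency of heads is $q$. Let the expected number of heads lie $t$ standard deviations below $nq$. Write $\phi$ and $\bar\Phi$ for the standard normal density and tail. The posterior prefers the worse coin with probability about $\bar\Phi(t)$, at a cost of $bt\sqrt{q/n}$.

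Mixing compensates when the worse coin trails narrowly. Its possible deficits are $j-\alpha$ heads, where $j\ge1$ is an integer and $nq+\alpha\in\mathbb Z$. At such a deficit, the mixture saves about $b(1-\eta(j-\alpha))_+$ if the next toss is a head. Thus
$$
\mathcal E\approx b\sqrt{\frac qn}\,\big[t\bar\Phi(t)-\phi(t)S_\eta(\alpha)\big],\qquad S_\eta(\alpha)=\sum_{j\ge1}\big(1-\eta(j-\alpha)\big)_+.\tag{2}
$$
Since $t\bar\Phi(t)/\phi(t)\to1$, the bracket can be positive whenever $S_\eta(\alpha)<1$.

The average of $S_\eta$ over $\alpha\in(0,1)$ is $1/(2\eta)$, so a continuous approximation would predict a threshold of $1/2$. However, $S_\eta(0)<1$ as soon as $\eta>1/3$. The discreteness of the data lowers the threshold.

### 2.2 Examples with generalized linear models

The proof uses only that the log-likelihood is linear in the parameter on the support of $P$. It therefore also covers convex parameter sets. In both examples, $\xi$ is a Bernoulli variable and $b,q$ are as in Appendix A.

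**Example 1** (Log-binomial regression). Let $p_\theta(1\mid x)=\frac12e^{\theta x-B}$ for $|x|\le1$ and $|\theta|\le B=b/2$. The loss is smooth and convex in $\theta x$, as in [12]. Take $Y=1$ and $X=\xi-q$. For each $\eta>1/3$, this gives one fixed model with $\sup_P\mathcal E(\hat p_{n,\eta})\ge c/\sqrt n$ for all large $n$.

**Example 2** (Logistic regression with known intercept). Let $p_\theta(1\mid x)=(1+e^{-\theta^Tx})^{-1}$ on the segment $\Theta=\{(s,-b-3\log n):|s|\le b/2\}$. Take $Y=1$ and $X=(\xi-q,1)$. For each $\eta>1/3$, the excess risk is at least $c/\sqrt n$ for all large $n$, although the parameter radius is only $O(\log n)$.

### 2.3 Heuristic aggregation

The procedure AHA of [12] computes maximum likelihood estimates on $K$ independent random subsamples of size $2n/3$. It mixes them with weights proportional to their full-sample likelihoods. It is thus a last iterate with $\eta=1$ and a data-dependent prior.

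**Proposition 1.** *For $n$ divisible by $3$, the conclusions of Theorem 1 and Example 1 hold for AHA, with numerical constants independent of $K$.*

Appendix A.2 gives the proof.

## 3 Robustness via Tempering

### 3.1 General losses

**Theorem 2.** *Let $L$ be $\beta$-exp-concave and let the family have range at most $b$. Let $0<\eta\le\beta/3$ and $a=\eta b$. Then for every prior, every $P$ and every $n\ge1$,*
$$
\mathcal E(\hat p_{n,\eta})\le\big[1+7a(2+a)^2e^a\big]\frac{\mathsf C_n}{\eta n}.
$$

**Corollary 1.** *A rate $\eta$ is safe for the logarithmic loss if and only if $\eta\le1/3$.*

The proof of Theorem 2 is in Appendix B. To see the idea, take the logarithmic loss and $\eta=1/3$. Scoring a new observation then amounts to feeding three copies of it to the tempered posterior.

1. The first copy is charged at most the out-of-sample loss.
2. The second is charged at most the in-sample loss, which the regret bound controls.
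3. The third is charged less again, by the effect of duplicating an observation.

The posterior carries little information about any single observation, so a duplicate moves it about as much as a fresh observation does. The saving on the third copy therefore pays for the excess on the first.

**Example 3** (Scoring rules). On a finite outcome space, the squared, Hellinger and quadratic scores of [12] are exp-concave with constants $1$, $3$ and $1/2$, and have ranges at most $1/2$, $1$ and $1$. The rates $1/3$, $1$ and $1/6$ are therefore safe. In each case $a\le1$, so $\mathcal E(\hat p_{n,\eta})\le173\,\mathsf C_n/(\eta n)$ for every family.

A pointwise comparison with the in-sample loss would give Theorem 2 with the bracket replaced by $1$. No fixed rate permits this, as we show in Appendix A.3.

**Proposition 2.** *For the logarithmic loss and each $\eta\in(0,1]$, there is $c>0$ such that the following holds for all large $b$ and all $n\ge n_0(\eta,b)$. Some pair of Bernoulli distributions of range at most $b$, with the uniform prior, has $\sup_P\mathcal E(\hat p_{n,\eta})\ge cb/n$.*

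### 3.2 Logistic regression

For logistic regression over a ball, proper learners pay exponentially in the radius [7, 12], so the factor $e^a$ in Theorem 2 matters. Convexity lets us remove it. We write $\lesssim$ for inequality up to a numerical constant.

**Theorem 3.** *Let $p_\theta(y\mid x)=(1+e^{-y\theta^Tx})^{-1}$, with $y\in\{\pm1\}$, $\|x\|\le R$ and logarithmic loss. Let $\pi$ be uniform on a compact convex set $\Theta\subset\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. Suppose $T=BR\ge1$, and put $H=d\log(2nT)$. Then for every $P$,*
$$
\mathcal E(\hat p_{n,1/3})\lesssim\frac{T^7H+T^4H^2}{n}.
$$

See Appendix C for the proof. In the model of Example 2, the worst-case excess risk is $O(\log^8n/n)$ at $\eta=1/3$ and $\Omega(n^{-1/2})$ at every larger fixed rate.

## 4 Discussion

Averaging over time can be dispensed with, provided that the likelihood is replaced by its cube root. No larger power works for all models.

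Our guarantees are in expectation, and several quantitative questions remain open. The factor in Theorem 2 must grow at least linearly in $b$, and we do not know whether polynomial growth suffices for general families. We have not optimized the powers in Theorem 3. Finally, the fraction $1/3$ is sharp over all ranges and all exp-concave losses together. A particular range or scoring rule may allow a larger rate.

## A Proofs of the lower bounds

Call a problem a *linear instance* if the following hold.

- Each observation is determined by $\xi\sim\mathrm{Bernoulli}(p)$.
- Its log-likelihood is $\theta(\xi-q)$ plus a term free of $\theta$, where $0<p<q<1$.
- The parameter set is $\{0,b\}$ or $[0,b]$, with the uniform prior $\pi$.

Define
$$
W=\sum_{i\le n}\xi_i-nq,\qquad\Lambda(s)=\log\int e^{s\theta}d\pi(\theta),\qquad G(s,h)=\Lambda(s+h)-\Lambda(s)-h\Lambda'(s).
$$
The best parameter is $\theta=0$. The log-likelihood ratio of $\hat p_{n,\eta}$ against it is $\Lambda(\eta W+\xi-q)-\Lambda(\eta W)$. Hence
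$$
\mathcal E=(q-p)\,\mathbb E\Lambda'(\eta W)-p\,\mathbb EG(\eta W,1-q)-(1-p)\,\mathbb EG(\eta W,-q).\tag{3}
$$

For the two priors, $\Lambda''(s)$ equals $b^2/(4\cosh^2(bs/2))$ and $s^{-2}-b^2/(4\sinh^2(bs/2))$, respectively. Both are at most $\min\{b^2/4,s^{-2}\}$. So for $|h|\le1$,
$$
0\le G(s,h)\le\tfrac12h^2\min\{b^2/4,\ (|s|-1)_+^{-2}\}.\tag{4}
$$
Also, $\Lambda'$ increases from $0$ to $b$. As $b\to\infty$, we have $\Lambda(s)/b\to s_+$ and, for $s\ne0$,
$$
\Lambda'(s)/b\to\mathbf 1\{s>0\},\qquad G(s,1)/b\to(1+s)_+\mathbf 1\{s<0\}.\tag{5}
$$

### A.1 Proof of Theorem 1 and Examples 1 and 2

**Lemma 1.** *For each $\eta>1/3$, there are $\alpha,q_0\in(0,1)$ and $t,b,c,C>0$ such that the following holds. Every linear instance with $q\le q_0$, $nq\ge C$, $nq+\alpha\in\mathbb Z$ and $p=q-t\sqrt{q/n}$ has $\mathcal E\ge c\sqrt{q/n}$.*

*Proof.* Since $S_\eta(0)=(1-\eta)_++(1-2\eta)_+<1$, choose $\alpha\in(0,1)$ with $S_\eta(\alpha)<1$. Then choose $t$ with $t\bar\Phi(t)>\phi(t)S_\eta(\alpha)$. Let
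$$
\Sigma=\sum_{j\in\mathbb Z}G(\eta(j+\alpha),1).
$$
By (4), the terms with $|\eta(j+\alpha)|\ge2$ have a sum bounded uniformly in $b$. Applying (5) to the finitely many others gives $\Sigma/b\to S_\eta(\alpha)$. Fix $b$ such that $bt\bar\Phi(t)-\phi(t)\Sigma>0$ for both priors.

Consider any sequence of instances as in the statement with $q\to0$ and $nq\to\infty$. The variable $W$ takes values in $\mathbb Z+\alpha$, has mean $-t\sqrt{nq}$, and has variance asymptotic to $nq$. The central and local limit theorems for binomials with diverging variance give
$$
\mathbb E\Lambda'(\eta W)\to b\bar\Phi(t),\qquad\sqrt{nq}\,\mathbb P(W=j+\alpha)\to\phi(t)\ \text{ for each }j,
$$
and
$$
\sqrt{nq}\,\max_j\mathbb P(W=j+\alpha)\to(2\pi)^{-1/2}.\tag{6}
$$

Multiply (3) by $\sqrt{n/q}$. The first term tends to $bt\bar\Phi(t)$. By (4), (6) and dominated convergence, the second tends to $-\phi(t)\Sigma$. By (4) and (6), the third is $O(q)$. Thus $\sqrt{n/q}\,\mathcal E$ has the same positive limit along every such sequence, which proves the lemma. ∎

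For Theorem 1, choose $q\in[\gamma q_0/2,\gamma q_0]$ with $nq+\alpha\in\mathbb Z$. This is possible when $n\gamma$ is large. Define two coins by
$$
p_0(1)=\frac{e^{bq}-1}{e^b-1},\qquad p_b(y)=p_0(y)e^{b(y-q)}.
$$
Both are probability distributions, and the range is at most $b$. Since $p$ and $p_0(1)$ lie in $[0,q]$, the distribution $P=\mathrm{Bernoulli}(p)$ is within distance $\gamma$ of $p_0$. Lemma 1 proves the theorem.

For the examples, take $q\in[q_0/2,q_0]$ with $nq+\alpha\in\mathbb Z$. Example 1 is a linear instance after shifting $\theta$ by $b/2$. In Example 2, each log-likelihood differs from that of a linear instance by a quantity in $[-n^{-3},0]$. This changes the log posterior density by at most $\eta n^{-2}$, and hence the excess risk by $O((1+\eta)n^{-2})$. ∎

### A.2 Proof of Proposition 1

Use the same sequences of instances with $\eta=1$, $\alpha=1/10$ and $t=1$, allowing $K$ to vary arbitrarily. Since $2nq/3$ is not an integer, each subsample estimate is uniquely $0$ or $b$. Identity (3) holds with $\pi$ replaced by the empirical distribution of these estimates.

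Partition the sample at random into three equal parts. The centered sums over the three unions of two parts add up to $2W$, so at least one has the sign of $W$. Given the data, each subsample estimate therefore agrees with the full-sample estimate with probability at least $1/3$.

Let $N$ be the number that agree. If $N\ge1$, let $w\le(K/N)e^{-b|W|}$ be the weight that AHA puts on the other endpoint. If $N=0$, set $w=0$. Since $N$ is conditionally binomial, $\mathbb E[(N+1)^{-1}\mid W]\le3/(K+1)$. Using $1/N\le2/(N+1)$ gives
$$
\mathbb E[w\mid W]\le6e^{-b|W|}.
$$
We have $\Lambda'\ge0$, and $\Lambda'(W)=b(1-w)$ on $\{W>0,N\ge1\}$. By (6), $\mathbb Ew\to0$. It follows that $\liminf\mathbb E\Lambda'(W)\ge b\bar\Phi(1)/3$.

With upper signs for $W<0$ and lower signs for $W>0$,
$$
G(W,h)=\log\big(1+w(e^{\pm bh}-1)\big)\mp bhw.
$$
In particular, $G(W,-q)\le w(bq)^2$ once $bq\le1$, so the last term of (3) is again negligible. Also, $G(W,1-q)$ is at most $\log(1+we^b)$ when $W<0$ and at most $bw$ when $W>0$. By Jensen's inequality, its conditional expectations, summed over the possible values of $W$, total at most
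$$
\sum_{j\ge1}\log\big(1+6e^{b(1+\alpha-j)}\big)+6b\sum_{j\ge0}e^{-b(j+\alpha)}=\frac b{10}+O(1)\qquad(b\to\infty).
$$
By (3) and (6),
$$
\liminf\sqrt{n/q}\,\mathcal E\ge b\Big(\frac{\bar\Phi(1)}3-\frac1{10\sqrt{2\pi}}\Big)-O(1).
$$
The coefficient of $b$ exceeds $0.01$. Fix $b$ large and conclude as in A.1. ∎

### A.3 Proof of Proposition 2

Use the two coins with $q=(1-\alpha)/n$ and $p=\lambda/n$, where $\alpha\in(0,1)$ and $0<\lambda<1-\alpha$. Then $W+1-\alpha$ converges in law to $\mathrm{Poisson}(\lambda)$. By (3)–(5),
$$
\lim_{b\to\infty}\lim_{n\to\infty}\frac{n\mathcal E}b=(1-\alpha-\lambda)(1-e^{-\lambda})-\lambda e^{-\lambda}\big(1-\eta(1-\alpha)\big).
$$
The right side is $\lambda[\eta(1-\alpha)-\alpha]+O(\lambda^2)$, which is positive for small $\alpha$ and $\lambda$. ∎

## B Proof of Theorem 2

### B.1 Tilted measures

Write $\nu(f)=\int f\,d\nu$, and let $\nu^f$ be the probability measure proportional to $e^{-f}\nu$. For $f:\Theta\to[0,a]$ with $a>0$, define
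$$
J(\nu,f)=\nu(f)-\nu^f(f),\qquad V(\nu,f)=\log\nu(e^{-2f})+2\nu(f),\qquad\varepsilon=\frac1{2(2+a)}.
$$
Then $J\in[0,a]$ is the symmetrized Kullback–Leibler divergence between $\nu$ and $\nu^f$. The functional $V$ is nonnegative and concave in $\nu$. Direct expansion gives
$$
J(\nu,f)=\frac{\iint h\,d\nu\,d\nu}{\nu(e^{-f})},\qquad h(\theta,\theta')=\tfrac12\big(f(\theta)-f(\theta')\big)\big(e^{-f(\theta')}-e^{-f(\theta)}\big)\ge0.\tag{7}
$$

Let $v(t)=\mathrm{Var}_{\nu^{tf}}(f)$, the second derivative of $\log\nu(e^{-tf})$. Taylor's formula gives
$$
J=\int_0^1v(t)\,dt\le\int_0^2(2-t)v(t)\,dt=V.\tag{8}
$$
Moreover,
$$
\nu(f)+\log\nu(e^{-f})=\int_0^1(1-t)v(t)\,dt\ge2\varepsilon J.\tag{9}
$$
To see the inequality, note that $|v'|\le av$, so $v(t)e^{-at}$ is nonincreasing. The mean of $1-t$ under the density proportional to $v$ on $[0,1]$ is therefore at least its mean under the density proportional to $e^{at}$. The latter is $1/a-1/(e^a-1)\ge1/(2+a)$.

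We also need a lower-tail bound. Let $P_m$ be the empirical measure of $Z_1,\dots,Z_m$. For a fixed function $g$ with values in $[0,a]$ and $s\in(0,1]$, the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ yields
$$
\mathbb E\exp\Big(\frac{sm}a\big[(1-s/2)Pg-P_mg\big]\Big)\le1.\tag{10}
$$

### B.2 Reduction to duplicated observations

Let $f_z(\theta)$ be $\eta\ell_\theta(z)$, shifted by a function of $z$ alone so that it takes values in $[0,a]$. Define
$$
J_m=\mathbb EJ(\mu_m,f_{Z_{m+1}}),\qquad\Delta=(1-\varepsilon)J_{n+1}-\mathbb EV(\mu_{n+1},f_{Z_{n+1}}).
$$
The first term of $\Delta$ tilts $\mu_{n+1}$ by a fresh observation. The second tilts it by an observation it has already seen.

**Lemma 2.** *If $\eta\le\beta/3$, then*
$$
3\eta\,\mathcal E(\hat p_{n,\eta})\le\big[3+a(1+a)(2+a)\big]\frac{\mathsf C_n}n+\Delta.
$$

*Proof.* Put $F_m=\sum_{i\le m}f_{Z_i}$. For $m\le n+2$, the definition of $\mathsf C_n$ gives
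$$
\frac{d\mu_m}{d\pi}\le e^{\mathsf C_n-(F_m-\inf F_m)},\qquad\mu_m(F_m)-\inf F_m\le\mathsf C_n.\tag{11}
$$
The second bound follows from the first because $\mathrm{KL}(\mu_m\|\pi)\ge0$.

Let $r^*=\inf_\theta\mathbb Ef_Z(\theta)$ and $r(\theta)=\mathbb Ef_Z(\theta)-r^*$. Define the out-of-sample and in-sample excess losses
$$
O_m=\mathbb E\mu_m(r),\qquad I_m=\mathbb E\mu_m(f_{Z_m})-r^*.
$$
Then $J_m=O_m-I_{m+1}$. Exchangeability and (11) give $I_m\le\mathsf C_n/m$.

*Step 1: three copies.* The loss is $3\eta$-exp-concave. With $f=f_{Z_{n+1}}$, this gives $3\eta\mathcal E\le-\mathbb E\log\mu_n(e^{-3f})-3r^*$. By (9),
$$
\begin{aligned}
-\log\mu_n(e^{-3f})&=-\log\mu_n(e^{-f})-\log\mu_{n+1}(e^{-2f})\\
&\le\mu_n(f)-2\varepsilon J(\mu_n,f)+2\mu_{n+1}(f)-V(\mu_{n+1},f).
\end{aligned}
$$
Taking expectations and rearranging,
$$
\begin{aligned}
3\eta\mathcal E&\le O_n+2I_{n+1}-2\varepsilon J_n-(1-\varepsilon)J_{n+1}+\Delta\\
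&=(2+\varepsilon)I_{n+1}+(1-\varepsilon)I_{n+2}+(1-\varepsilon)(O_n-O_{n+1})-\varepsilon J_n+\Delta.
\end{aligned}\tag{12}
$$
The two in-sample terms total at most $3\mathsf C_n/n$.

*Step 2: a second moment.* For $\lambda\in[0,1]$ and any $\theta'$, (11) bounds the posterior density at $\theta$ by $e^{\mathsf C_n-\lambda(F_m(\theta)-F_m(\theta'))}$. Apply Hoeffding's lemma and let $r(\theta')\to0$ to obtain
$$
\mathbb E\frac{d\mu_m}{d\pi}(\theta)\le\exp\big(\mathsf C_n-\lambda mr(\theta)+\lambda^2ma^2/2\big).
$$
The choice $\lambda=r(\theta)/(a(1+a))$ makes the exponent at most $\mathsf C_n-mr(\theta)^2/(2a(1+a))$. Hence $\mathbb E\mu_m\big(e^{mr^2/(2a(1+a))}\big)\le e^{\mathsf C_n}$. Jensen's inequality gives
$$
\mathbb E\mu_m(r^2)\le2a(1+a)\mathsf C_n/m.
$$

*Step 3: consecutive sample sizes.* For $u,u'>0$ we have $(u-u')\log(u/u')\ge2(u-u')^2/(u+u')$. Apply this to the densities of $\mu_n$ and $\mu_{n+1}$. By Cauchy–Schwarz and Step 2,
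$$
|O_n-O_{n+1}|\le\sqrt{J_n\cdot\tfrac12\mathbb E\big[\m�_n(r^2)+\mu_{n+1}(r^2)\big]}\le\varepsilon J_n+a(1+a)(2+a)\frac{\mathsf C_n}n.
$$
Substitute this in (12). ∎

### B.3 Proof of Theorem 2 proper

We bound $\Delta$ by replacing the posterior with a few draws from it. Let $m=n+1$, $\nu=\mu_m$ and $k=\lceil4e^a/\varepsilon\rceil$. Given the data, draw $\theta_1,\dots,\theta_k$ independently from $\nu$. Let $\hat\nu$ be their empirical measure, and set $g(z)=J(\hat\nu,f_z)\in[0,a]$.

Fix the data and $z$, and write $f=f_z$. By (8) and concavity of $V$,
$$
\mathbb E_\theta g(z)\le V(\nu,f).\tag{13}
$$
In the other direction, use (7), symmetry, and Jensen's inequality over $\theta_3,\dots,\theta_k$:
$$
\mathbb E_\theta g(z)=(k-1)\,\mathbb E_\theta\frac{h(\theta_1,\theta_2)}{\sum_je^{-f(\theta_j)}}\ge\frac{(k-1)\iint h\,d\nu\,d\nu}{2+(k-2)\nu(e^{-f})}.
$$
Since $\nu(e^{-f})\ge e^{-a}$, this implies
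$$
\mathbb E_\theta g(z)\ge\frac{k-1}{k-2+2e^a}J(\nu,f)\ge(1-\varepsilon/2)J(\nu,f).\tag{14}
$$

By (11), the conditional density of $(\theta_1,\dots,\theta_k)$ with respect to $\pi^{\otimes k}$ is at most $e^{k\mathsf C_n}$. Thus (10) holds for our random $g$ with right side $e^{k\mathsf C_n}$. Take $s=\varepsilon$ and apply Jensen's inequality:
$$
(1-\varepsilon/2)\,\mathbb EPg-\mathbb EP_mg\le\frac{ak\mathsf C_n}{\varepsilon m}.
$$
By (14), $\mathbb EPg\ge(1-\varepsilon/2)J_m$. By (13) and exchangeability, $\mathbb EP_mg\le\mathbb EV(\mu_m,f_{Z_m})$. As $k\le5e^a/\varepsilon$, we obtain
$$
\Delta\le\frac{5ae^a\mathsf C_n}{\varepsilon^2n}=20a(2+a)^2e^a\frac{\mathsf C_n}n.
$$
Lemma 2 completes the proof. ∎

## C Proof of Theorem 3

Rescale so that $B=1$ and $R=T$, and identify an observation with $z=yx$. Let $\psi(u)=\log(1+e^{-u})$ and $f_z(\theta)=\psi(\theta^Tz)/3\in[0,T]$. We apply Lemma 2 with $a=T$, so $\varepsilon\asymp1/T$. By (1), $\mathsf C_n\lesssim H$. It therefore suffices to prove
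$$
\Delta\lesssim(T^7H+T^4H^2)/n.\tag{15}
$$
We replace the posterior by a measure that distinguishes a block of the data from an independent copy only through $2d$ numbers.

Let $m=n+1$ and $\nu=\mu_m$. Let $\hat\theta$ be the minimizer of $F_m$ over $\Theta$ of least norm. For $\tau\in\Theta$, define the Bregman remainder
$$
D_z^\tau(\theta)=f_z(\theta)-f_z(\tau)-\langle\nabla f_z(\tau),\theta-\tau\rangle\in[0,T].
$$
It is $O(T^2)$-Lipschitz in $(\tau,\theta)$. Write $D_z=D_z^{\hat\theta}$ and $\bar D=\int D_z\,dP(z)$. First-order optimality gives
$$
\sum_{i\le m}D_{Z_i}(\theta)\le F_m(\theta)-F_m(\hat\theta).\tag{16}
$$

### C.1 The remainders are small

Apply (10) with $s=1$ over a net of $\Theta^2$ of mesh $1/(nT^2)$, whose logarithmic size is $O(H)$. With probability at least $1-(2nT)^{-4}$, simultaneously for all $\theta$,
$$
\bar D(\theta)\lesssim\frac1m\sum_{i\le m}D_{Z_i}(\theta)+\frac{TH}n.
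$$
By (11), the set on which $F_m-F_m(\hat\theta)>\mathsf C_n+T+4\log(2nT)$ has $\nu$-measure at most $e^{-T}(2nT)^{-4}$. Also, $\nu^f\le e^T\nu$ whenever $0\le f\le T$. Together with (16), these facts give a numerical $C_1\ge1$ such that the set $A=\{\theta:\bar D(\theta)>C_1TH/n\}$ satisfies
$$
\mathbb E\sup_{0\le f\le T}\nu^f(A)\le2(2nT)^{-4}.\tag{17}
$$
In particular, $\mathbb E\nu(\bar D)\lesssim TH/n$.

We also need to control an observation's own remainder after the posterior has been tilted by that observation.

**Lemma 3.** *For every $z$ and $\tau\in\Theta$, with $f=f_z$,*
$$
\nu^f\big(D_z\mathbf 1\{D_z>\varepsilon/16\}\big)\lesssim T^3\nu(D_z)+T^6\nu^f(D_z^\tau).
$$

*Proof.* Let $u=\theta^Tz$, $\hat u=\hat\theta^Tz$ and $\kappa=\log(16T/\varepsilon)$, so that $e^\kappa\lesssim T^2$. On $I=[-\kappa-1,-\kappa]$ we have $\psi''\gtrsim e^{-\kappa}$. For $u\ge-\kappa-1$ we have $e^{-f}\gtrsim e^{-\kappa}$.

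*Case 1: $\nu(u\ge-\kappa-1)\ge1/2$.* Then $\nu(e^{-f})\gtrsim e^{-\kappa}$, so $\nu^f\lesssim T^2\nu$. The claim follows.

*Case 2: $\nu(u<-\kappa-1)>1/2$ and $\hat u\ge-\kappa$.* With probability over $1/2$, the interval $I$ lies between $u$ and $\hat u$, and then $D_z\gtrsim e^{-\kappa}$. Thus $T^3\nu(D_z)\gtrsim T$, while the left side is at most $T$.

*Case 3: $\nu(u<-\kappa-1)>1/2$ and $\hat u<-\kappa$.* For $u\le-\kappa$ we have $|\psi'(u)-\psi'(\hat u)|\le e^{-\kappa}$, so $D_z\le Te^{-\kappa}=\varepsilon/16$. The left side is therefore at most $T\nu^f(u>-\kappa)$.

We may assume $w=\nu(u>-\kappa)>0$. Since $\nu$ is log-concave, Prékopa's theorem on marginals shows that $u$ has a log-concave density on $[-T,T]$. This density is at least $w/(2T)$ somewhere on each side of $I$, and hence throughout $I$. Under $\nu^f$, the density on $I$ is consequently at least a numerical multiple of
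$$
\frac{e^{-\kappa}w}{T\nu(e^{-f})}\ge\frac{e^{-\kappa}}T\,\nu^f(u>-\kappa).
$$
As a function of $u$, the remainder $D_z^\tau$ is nonnegative and has second derivative $\gtrsim e^{-\kappa}$ on $I$. Its integral over $I$ is thus $\gtrsim e^{-\kappa}$. It follows that $T\nu^f(u>-\kappa)\lesssim T^2e^{2\kappa}\nu^f(D_z^\tau)$, which proves the claim. ∎

### C.2 Symmetrization

Let $k=\lceil\varepsilon n/(16C_1TH)\rceil\le m$, and draw fresh observations $Z_1',\dots,Z_k'$. Set
$$
U=\sum_{j\le k}D_{Z_j'}\ge0,\qquad\tilde\nu=\nu^U,\qquad\omega=\nu(e^{-U})\le1.
$$
Since $\omega\tilde\nu\le\nu$, concavity and nonnegativity of $V$, with (8), give
$$
\omega J(\tilde\nu,f)\le\omega V(\tilde\nu,f)\le V(\nu,f).\tag{18}
$$

For $\tau\in\Theta$ and $\|\zeta\|\le mT$, define
$$
d\nu_{\tau,\zeta}(\theta)\propto\exp\Big(-\sum_{k<i\le m}f_{Z_i}(\theta)-\sum_{j\le k}\big(D^\tau_{Z_j}+D^\tau_{Z_j'}\big)(\theta)-\langle\zeta,\theta\rangle\Big)d\pi(\theta).
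$$
Each of these measures is unchanged when any $Z_j$ is swapped with $Z_j'$. The family contains $\tilde\nu$, at $\tau=\hat\theta$ and $\zeta=\sum_{j\le k}\nabla f_{Z_j}(\hat\theta)$.

The exponent is $O(nT^2)$-Lipschitz in $(\tau,\zeta)$. So there is a deterministic net $\mathcal N$, with $\log|\mathcal N|\lesssim H$, that approximates every exponent up to a function of oscillation at most $\varepsilon/16$. Such a perturbation changes every tilted density, and hence every variance in (8), by a factor of at most $e^{\varepsilon/16}$. The same is therefore true of $J$.

Condition on the unordered pairs $\{Z_j,Z_j'\}$ and on the remaining data. For a fixed point of $\mathcal N$, let $u_j=J(\nu_{\tau,\zeta},f_{Z_j})$ and $u_j'=J(\nu_{\tau,\zeta},f_{Z_j'})$, both in $[0,T]$. Put $s=\varepsilon/8$ and $\lambda=2s/T$. Averaging over the $j$th swap gives
$$
\mathbb Ee^{\lambda[(1-s)u_j'-(1+s)u_j]}=\cosh\big(\lambda(u_j-u_j')\big)\,e^{-\lambda s(u_j+u_j')}\le1,
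$$
because $(u_j-u_j')^2\le T(u_j+u_j')$. The swaps are independent. Hence
$$
\Xi=\max_{\mathcal N}\Big[\sum_{j\le k}\big((1-s)u_j'-(1+s)u_j\big)\Big]_+\quad\text{satisfies}\quad\mathbb E\Xi\le\frac{\log(1+|\mathcal N|)}\lambda\lesssim T^2H.
$$
Since $\frac{1-s}{1+s}e^{-\varepsilon/8}\ge1-\varepsilon/2$, passing from the net to $\tilde\nu$ gives
$$
(1-\varepsilon/2)\sum_{j\le k}J(\tilde\nu,f_{Z_j'})\le\sum_{j\le k}J(\tilde\nu,f_{Z_j})+\Xi.
$$
Multiply by $\omega/k$, apply (18), and use exchangeability. As $k\gtrsim n/(T^2H)$,
$$
(1-\varepsilon/2)\,\mathbb E\big[\omega J(\tilde\nu,f_{Z_1'})\big]\le\mathbb EV(\mu_m,f_{Z_m})+O(T^4H^2/n).\tag{19}
$$

### C.3 Proof of Theorem 3 proper

It remains to bound the left side of (19) from below. Let $f=f_{Z_1'}$, with $h$ as in (7). Then
$$
\omega J(\tilde\nu,f)=\frac{\iint h(\theta,\theta')e^{-U(\theta)-U(\theta')}\,d\nu\,d\nu}{\nu(e^{-f-U})}.
$$
Enlarge the denominator to $\nu(e^{-f})$ and use $e^{-x}\ge1-x$ in the numerator. This gives
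$$
\omega J(\tilde\nu,f)\ge J(\nu,f)-\rho(U),\qquad d\rho(\theta)=\frac{2\int h(\theta,\theta')\,d\nu(\theta')}{\nu(e^{-f})}\,d\nu(\theta).\tag{20}
$$
The measure $\rho$ has total mass $2J(\nu,f)$. It also satisfies $\rho\le T(\nu+\nu^f)$, because $2h(\theta,\theta')\le T(e^{-f(\theta)}+e^{-f(\theta')})$.

The observations $Z_2',\dots,Z_k'$ are independent of $(\rho,\hat\theta)$. Splitting over $A$ and its complement, (17) and the choice of $k$ give
$$
\mathbb E\rho(U-D_{Z_1'})=(k-1)\,\mathbb E\rho(\bar D)\le\frac\varepsilon8J_m+\frac1n.
$$

For the remaining term, let $\tau$ be the least-norm empirical minimizer for the sample $(Z_1,\dots,Z_m,Z_1')$, whose posterior is $\nu^f$. Exchangeability, with (11) and (16) applied to this sample, gives $\mathbb E\nu^f(D^\tau_{Z_1'})\le\mathsf C_n/n$. Split according to whether $D_{Z_1'}\le\varepsilon/16$ and apply Lemma 3:
$$
\mathbb E\rho(D_{Z_1'})\le\frac\varepsilon8J_m+O\big(T^4\,\mathbb E\nu(\bar D)+T^7\mathsf C_n/n\big)\le\frac\varepsilon8J_m+O(T^7H/n).
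$$
By (20),
$$
\mathbb E[\omega J(\tilde\nu,f)]\ge(1-\varepsilon/4)J_m-O(T^7H/n).
$$
Substituting in (19) and using $(1-\varepsilon/2)(1-\varepsilon/4)\ge1-\varepsilon$ proves (15). ∎
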